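\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\od}{\overline{\xi}}
\newcommand{\ld}{\tilde{\delta}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\bf Tight Bounds for Nearly Orthonormal Representations\\ of Line Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Poljak and R\"odl, if the line digraph of a graph $G$ can be colored with $d$ colors, then $\chi(G)\le 2^d$. In their work on low-rank matrix completion, Chawin and Haviv replaced the $d$ colors by nearly orthogonal unit vectors in $\R^d$ and obtained the weaker conclusion $\chi(G)\le 2^{O(d^2\log d)}$. We ask whether vectors really are quadratically more powerful than colors in this setting.

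We show that they are. For every error $0\le\eps\le 0.99/\sqrt d$, the largest chromatic number of a graph whose line digraph has a $d$-dimensional $\eps$-orthonormal representation is $2^{\Theta(d^2)}$. The lower bound holds with exact orthogonality. It follows from a Frankl--R\"odl type theorem for subspaces: whenever the rational subspaces of $\R^d$ are colored with $2^{cd^2}$ colors, for a small constant $c>0$, there are two of the same color, each containing a nonzero vector orthogonal to the other. The proof combines a Gaussian coupling, Fourier analysis, and the geometry of numbers.
\end{abstract}

\section{Introduction}

An $\eps$-orthonormal representation of a graph $H$ places a unit vector at each vertex, so that the two vectors on every edge have inner product in $[-\eps,\eps]$. The least dimension in which this can be done is denoted by $\od_\eps(H)$. The case $\eps=0$, written $\od(H)$, is the orthogonality dimension and goes back to Lov\'asz~\cite{Lov}. The general notion was introduced by Chawin and Haviv~\cite{CH25} to prove hardness results for matrix completion with additive errors. Colors can be replaced by standard basis vectors, so $\od_\eps(H)\le\od(H)\le\chi(H)$. By a theorem of Frankl and R\"odl~\cite{FR}, the gap in the second inequality can be exponential.

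The proofs in~\cite{CH25} rest on a class of graphs for which the gap is much smaller. An \emph{arc} of a graph $G$ is an ordered pair of adjacent vertices. The vertices of $\ld G$, the underlying graph of the line digraph of $G$, are the arcs of $G$, and every arc $(u,v)$ is adjacent to every arc $(v,w)$. Poljak and R\"odl~\cite{PR} proved that
\begin{equation}\label{eq:PR}
\chi(\ld G)\le d\quad\Longleftrightarrow\quad \chi(G)\le b(d):=\binom{d}{\lfloor d/2\rfloor}.
\end{equation}
For vectors, Chawin and Haviv first showed that $\od(\ld G)\le d$ implies $\chi(G)\le(2d+1)^{d^2}$~\cite{CH23}. The main technical theorem of~\cite{CH25} extends the bound $2^{O(d^2\log d)}$ to errors as large as a small constant times $1/\sqrt d$. The square in the exponent is the reason that both papers obtain hardness gaps of about $d$ versus $2^{d/2}$ from a coloring gap of about $d$ versus $2^d$. Hardness for arbitrary constant gaps now follows from the work of Fei, Minzer, and Wang~\cite{FMW}, but that work does not address the underlying relation between vectors and colors.

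We ask what the correct analogue of~\eqref{eq:PR} is. That is, we study
\[
\chi^*(d,\eps)=\max\{\chi(G)\mid G\text{ is a finite graph with }\od_\eps(\ld G)\le d\}.
\]
By~\eqref{eq:PR}, $\chi^*(d,0)\ge b(d)$, and there are reasons to suspect that this is close to the truth. Complete graphs do no better, by a theorem of Kalai~\cite{Kal} that is discussed in this context in~\cite{CH23}. Nor can the $\vartheta$-function certify a chromatic number above $2^d$ for a graph with $\od(\ld G)\le d$. The best lower bound that we can extract from the literature is $2^{\Omega(d\log d)}$, from a theorem of Cibulka~\cite{Cib} on permutations. Remark~\ref{rem:known} explains the last two statements.

\subsection{Our Contribution}

We determine $\chi^*(d,\eps)$ up to an absolute constant factor in the exponent.

\begin{theorem}\label{thm:main}
For every sufficiently large integer $d$ and every $\eps\in[0,0.99/\sqrt d]$,
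\[
\chi^*(d,\eps)=2^{\Theta(d^2)}.
\]
\end{theorem}

The upper bound removes the logarithmic factor from the bounds of~\cite{CH23,CH25}, and its proof is short. Our main contribution is the lower bound. The range of $\eps$ is optimal up to a constant factor, since $\chi^*(d,4/\sqrt d)\ge 2^{\Omega(d^3)}$ (see Remark~\ref{rem:range}).

Together with~\eqref{eq:PR}, the theorem shows that every graph of the form $H=\ld G$ satisfies $\chi(H)=O(\od(H)^2)$, and that this is tight. In particular, although $\chi(G)$ determines $\chi(\ld G)$, it does not determine the order of magnitude of $\od(\ld G)$. The latter is $\Theta(\log\chi(G))$ for complete graphs and $\Theta(\sqrt{\log\chi(G)})$ for the graphs constructed here. It also follows that the exponent $d/2$ in~\cite{CH23,CH25} is the limit of their reduction: the best lower bound on $\od(\ld G)$ implied by the promise $\chi(G)\ge b(b(d))$ is $\Theta(2^{d/2}/d^{1/4})$.

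We derive the lower bound from the following theorem. A subspace is \emph{rational} if it has a basis of integer vectors.

\begin{theorem}\label{thm:subspaces}
For every $\eta\in(0,1]$ there exist an integer $C$ and a real $c>0$ such that the following holds for all sufficiently large $k$. There is a finite family of $k$-dimensional rational subspaces of $\R^{Ck}$, in which every coloring with at most $2^{ck^2}$ colors assigns the same color to two subspaces $U,V$ with
\[
\dim(V\cap U^\perp)>(1-\eta)k.
\]
\end{theorem}

The Frankl--R\"odl theorem says that avoiding orthogonal pairs of lines requires a number of colors exponential in the dimension of the sphere. Theorem~\ref{thm:subspaces} gives a bound exponential in the dimension of the Grassmannian.

The theorem also has a consequence in communication complexity. Suppose that Alice holds a subspace $U\subseteq\R^d$, Bob holds a nonzero vector in $U\cup U^\perp$, and Bob must tell which of the two contains it after one deterministic message from Alice. Subspaces with $V\cap U^\perp\ne\{0\}$ need different messages, so $\Omega(d^2)$ bits are required. Quadratic lower bounds are known for related tasks. These include finding approximate null vectors over the reals~\cite{DKS}, and computing ranks and subspace intersections over finite fields~\cite{SW,SS}; see~\cite{Wang} for recent work on integer matrices. Here we need an exact intersection over the reals, between two members of one color class.

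\subsection{Proof Technique}

We describe a subspace as the row space of an integer $k\times d$ matrix, and give these matrices a discrete Gaussian measure of very large width. Some color class $A$ has measure at least $e^{-ck^2}$. We seek $X,X'\in A$ for which $X(X')^t$ has low rank. We first show that all matrices, except for a set of measure $e^{-\Omega(k^2)}$, can be moved into $A$ by a change of low rank. We then show that any set that is this close to full measure contains $Y,Y'$ with $Y(Y')^t=0$. Moving $Y$ and $Y'$ into $A$ gives the desired pair.

For the first step, exposing the rows one at a time only handles sets of measure $e^{-O(k)}$. (See~\cite{Cha} for concentration in the rank metric on the unitary group.) To reach $e^{-ck^2}$, we begin with real matrices and use F\"ollmer's drift~\cite{Fol}, which steers a Brownian motion into $A$. Deriving transportation inequalities from this drift is an idea that we take from Lehec~\cite{Leh}. The drift may have full rank. We therefore confine its columns to a hidden random subspace, while preserving its expectation for an observer who sees only the path. This fails only in directions where the observer has learned much about the hidden subspace, and a bound on mutual information shows that there are few such directions.

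Integer matrices present a further difficulty, because $A$ may impose congruence conditions. We remove these with a signed measure on low-rank matrices whose nontrivial Fourier coefficients modulo $m$ are tiny. Dual witnesses of this kind were used over finite fields in~\cite{SW,SS}. We need one for every modulus, with bounds independent of the modulus.

For the second step, we sample one matrix, and then sample the rows of another from its integer kernel. We show that the second matrix is not much more concentrated than the first. This is how we obtain finite graphs and exact orthogonality, with no measurability assumption on the coloring.

\subsection{Outline}

Section~\ref{sec:prel} states the standard tools that we use. Section~\ref{sec:line} proves the upper bound and relates line digraphs to subspaces. Section~\ref{sec:dense} shows that dense sets of matrices are close in rank. Section~\ref{sec:lower} constructs orthogonal pairs and proves Theorems~\ref{thm:main} and~\ref{thm:subspaces}.

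\section{Preliminaries}\label{sec:prel}

We write $[n]=\{1,\ldots,n\}$ and $e(t)=e^{2\pi it}$. The Fourier transform of a function or measure $\nu$ on $\Z^{k\times d}$ is $\widehat\nu(\Xi)=\sum_X\nu(X)e(-\langle\Xi,X\rangle)$, for $\Xi\in(\R/\Z)^{k\times d}$. The same convention is used on $\R^{k\times d}$.

\subsection{Linear Algebra}

The Euclidean norm of a vector or a matrix is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest absolute value of an entry. The operator norm and the trace norm are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. The Powers--St{\o}rmer inequality~\cite{PS} states that positive semi-definite matrices $P,Q$ satisfy
\[
\|P-Q\|_{\rm tr}\ge\|P^{1/2}-Q^{1/2}\|^2.
\]
By the usual volume argument, the unit ball of an $n$-dimensional normed space can be covered by at most $(1+2/\beta)^n$ open balls of radius $\beta$.

\subsection{Gaussian Measure and Entropy}

Let $\gamma$ be the standard Gaussian measure on $\R^{k\times d}$. For $k\le n$, with probability at least $1-2e^{-8}>0.999$, all singular values of a standard Gaussian $k\times n$ matrix are within $\sqrt k+4$ of $\sqrt n$~\cite[Theorem~II.13]{DS}.

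Relative entropy $\KL$ and mutual information $I$ are measured with natural logarithms. We use their chain rules, Pinsker's inequality, and the following standard bounds, valid for every probability measure $\pi$ and bounded function $F$:
\begin{align}
I(P;X)&\le\E\,\KL(\mathrm{law}(X\mid P)\,\|\,\pi),\label{eq:info}\\
\KL(\mu\,\|\,\pi)&\ge\E_\mu F-\ln\E_\pi e^F.\label{eq:DV}
\end{align}

Call a probability measure $\mu=f\gamma$ \emph{smooth} if $f$ is a positive constant plus a nonnegative, compactly supported $C^\infty$ function.

\begin{theorem}[\cite{Fol}; see also~\cite{Leh}]\label{thm:Follmer}
Let $\mu=f\gamma$ be smooth, and put $v(t,x)=\nabla_x\ln\E_{W\sim\gamma}f(x+\sqrt{1-t}\,W)$. Let $B$ be a standard Brownian motion. The solution of $dY=v(t,Y)\,dt+dB$ with $Y(0)=0$ satisfies $Y(1)\sim\mu$ and $\frac12\E\int_0^1\|v(t,Y(t))\|^2dt=\KL(\mu\,\|\,\gamma)$.
\end{theorem}

The drift $v$ is bounded and Lipschitz, so the Euler scheme converges in mean square~\cite[Section~10.2]{KP}. Explicitly, let $h=1/n$, $Y_0=0$, and $Y_{i+1}=Y_i+h\,v(ih,Y_i)+\sqrt h\,W_i$, with independent $W_i\sim\gamma$. Then, as $n\to\infty$,
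\begin{equation}\label{eq:Euler}
Y_n\to\mu\ \text{ in law},\qquad \frac h2\sum_{i<n}\E\|v(ih,Y_i)\|^2\to\KL(\mu\,\|\,\gamma).
\end{equation}

\subsection{Lattices}

In all statements involving the parameter $N$, the dimensions are fixed and $N\to\infty$. Implicit constants in these statements may depend on the dimensions.

For a lattice $\Lambda\subset\R^n$ of rank $r$, let $\det\Lambda$ be its covolume in its span, and let $\lambda(\Lambda)$ be the largest of its successive minima $\lambda_1\le\cdots\le\lambda_r$. Taking integer combinations of vectors that attain the minima gives $\Omega(\prod_i\max(1,T/\lambda_i))$ lattice points of norm at most $T$. Minkowski's second theorem~\cite{Cas} states that $\prod_i\lambda_i=O(\det\Lambda)$. Hence
\begin{equation}\label{eq:Mink}
|\Lambda\cap[-T,T]^n|\ge\Omega\Big(\frac{T^r}{\det\Lambda}\cdot\max\big(1,\lambda(\Lambda)/T\big)\Big).
\end{equation}

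For $X\in\Z^{k\times n}$, put $\Lambda_X=\{y\in\Z^n\mid Xy=0\}$. If $X$ has rank $k$, let $\vol(X)=\sqrt{\det XX^t}$, and let $\iota(X)$ be the greatest common divisor of its $k\times k$ minors. Then (see, e.g.,~\cite{BV})
\begin{equation}\label{eq:det}
\det\Lambda_X=\vol(X)/\iota(X).
\end{equation}

Put $\rho(x)=\exp(-\|x\|^2/(2N^2))$, $\rho(S)=\sum_{x\in S}\rho(x)$, and $s=\sqrt{2\pi}N$. The \emph{discrete Gaussian} on $\Lambda$ gives $x$ probability $\rho(x)/\rho(\Lambda)$. On the lattice of all integer vectors or matrices of a given size, we denote it by $\gamma_N$. We need the following standard consequences of Poisson summation (cf.~\cite{Ban}).

\begin{lemma}\label{lem:Poisson}
Let $\Lambda\subset\R^n$ be a lattice of rank $r$, and let $\Pi$ be the orthogonal projection onto its span.
\begin{enumerate}
\item We have $\rho(\Lambda)\ge s^r/\det\Lambda$, and $\rho(\Lambda+z)\le\rho(\Lambda)$ for every $z\in\R^n$.
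\item Suppose that $\lambda(\Lambda)=o(N)$. Then $\rho(\Lambda+z)=(1+o(1))s^r/\det\Lambda$ for every $z$ in the span of $\Lambda$. Moreover, a discrete Gaussian vector $y\in\Lambda$ satisfies $\E e^{i\langle\xi,y\rangle/N}=e^{-\|\Pi\xi\|^2/2}+o(1)$ for every fixed $\xi$. The errors are uniform given a bound on $\lambda(\Lambda)/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda^*$ be the dual lattice in the span of $\Lambda$. For $z$ in this span, Poisson summation gives
\[
\rho(\Lambda+z)=\frac{s^r}{\det\Lambda}\sum_{w\in\Lambda^*}e^{-2\pi^2N^2\|w\|^2}e(\langle w,z\rangle),
\qquad
\sum_{y\in\Lambda}\rho(y)e^{i\langle\xi,y\rangle/N}=\frac{s^r}{\det\Lambda}\sum_{w\in\Lambda^*}e^{-\|2\pi Nw-\Pi\xi\|^2/2}.
\]
A component of $z$ orthogonal to the span only decreases $\rho(\Lambda+z)$, so the first item follows. Distinct points of $\Lambda^*$ are at distance at least $1/\lambda(\Lambda)$. Thus, in the second item, the terms with $w\ne0$ contribute $o(1)$ to each sum.
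\end{proof}

\section{Representations of Line Digraphs}\label{sec:line}

\subsection{The Upper Bound}

In~\cite{CH25}, a vertex is colored by a rounded list of vectors. We color it instead by a rounded quadratic form that separates its incoming vectors from its outgoing ones. Constant precision in the operator norm then suffices.

\begin{theorem}\label{thm:upper}
If $\od_\eps(\ld G)\le d$ and $\beta:=1-\eps\sqrt d>0$, then $\chi(G)\le(1+2/\beta)^{d(d+1)/2}$.
\end{theorem}

\begin{proof}
We may assume that $G$ has no isolated vertices. Let $(x_a)$ be an $\eps$-orthonormal representation of $\ld G$ in $\R^d$. For a vertex $v$, let $\mathcal I_v$ be the convex hull of the matrices $x_ax_a^t$ over the arcs $a$ entering $v$. Define $\mathcal O_v$ in the same way for the arcs leaving $v$. Any $P\in\mathcal I_v$ and $Q\in\mathcal O_v$ have trace $1$ and satisfy $\|P^{1/2}Q^{1/2}\|^2=\tr(PQ)\le\eps^2$. The Powers--St{\o}rmer and Cauchy--Schwarz inequalities give
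\[
\|P-Q\|_{\rm tr}\ge2-2\tr(P^{1/2}Q^{1/2})\ge2-2\eps\sqrt d=2\beta.
\]
By the minimax theorem, there is a symmetric matrix $M_v$ with $\|M_v\|_{\rm op}\le1$ such that $\tr(M_v(P-Q))\ge2\beta$ for all such $P,Q$.

Let $u,v$ be adjacent, and put $x=x_{(u,v)}$ and $y=x_{(v,u)}$. Adding the inequalities at $u$ and at $v$, we get
\[
x^t(M_v-M_u)x-y^t(M_v-M_u)y\ge4\beta,
\]
so $\|M_v-M_u\|_{\rm op}\ge2\beta$. Cover the operator-norm unit ball of the symmetric matrices by at most $(1+2/\beta)^{d(d+1)/2}$ open balls of radius $\beta$. Assigning to each $v$ a ball that contains $M_v$ gives a proper coloring.
\end{proof}

\begin{remark}\label{rem:range}
For large $d$, take a prime $p\in[d/4,d/2]$. Consider the $p^3$ vectors $p^{-1/2}(e(f(x)/p))_{x\in\mathbb F_p}$ in $\mathbb C^p\cong\R^{2p}$, where $f$ has degree at most $3$ and $f(0)=0$. By Weil's bound, their pairwise inner products have absolute value at most $2/\sqrt p\le4/\sqrt d$. Using them as colors in~\eqref{eq:PR} shows that $\chi^*(d,4/\sqrt d)\ge b(p^3)=2^{\Omega(d^3)}$.
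\end{remark}

\subsection{Graphs of Subspaces}

For a finite family $\mathcal U$ of $k$-dimensional subspaces of $\R^d$, let $G_{\mathcal U}$ be the graph on $\mathcal U$ in which $U,V$ are adjacent if $V\cap U^\perp\ne\{0\}$. If $U,V$ are the row spaces of $k\times d$ matrices $X,X'$, then
\begin{equation}\label{eq:dim}
\dim(V\cap U^\perp)=k-\rank(X(X')^t).
\end{equation}
So adjacency is symmetric, and there are no loops. The following is one direction of~\cite[Lemma~3.4]{CH23}.

\begin{lemma}[\cite{CH23}]\label{lem:adjoint}
For every such family, $\od(\ld G_{\mathcal U})\le d$.
\end{lemma}

\begin{proof}
Assign to the arc $(U,V)$ a unit vector in $V\cap U^\perp$. The arcs entering $V$ then receive vectors in $V$, and those leaving $V$ receive vectors in $V^\perp$.
\end{proof}

\begin{remark}\label{rem:known}
Suppose that $\od(\ld G)\le d$. Assign to each vertex of $G$ the wedge product of an orthonormal basis of the span of its incoming vectors. Adjacent vertices receive orthogonal elements of the exterior algebra, so $\od(G)\le2^d$. Thus no lower bound on $\chi(G)$ that also bounds $\od(G)$, such as $\vartheta(\overline G)$, can exceed $2^d$.

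For the bound $2^{\Omega(d\log d)}$, take the subspaces $\{(x,P_\sigma x)\mid x\in\R^k\}$ of $\R^{2k}$, where $P_\sigma$ is a permutation matrix. If $\sigma(i)=\tau(j)$ and $\sigma(j)=\tau(i)$ for some $i\ne j$, then $x=e_i-e_j$ shows that the two subspaces are adjacent. Cibulka~\cite{Cib} proved that a family of permutations with no such pair has size at most $k^{k/2+o(k)}$.
\end{remark}

\section{Dense Sets of Matrices}\label{sec:dense}

The goal of this section is the following proposition.

\begin{proposition}\label{prop:dense}
Fix positive integers $\ell\le k\le d$, and put $\alpha=2\exp(-\ell^3/(44k))$. For all sufficiently large $N$, any two sets $A,B\subseteq\Z^{k\times d}$ with $\gamma_N(A),\gamma_N(B)\ge\alpha$ contain matrices $X\in A$ and $X'\in B$ with $\rank(X-X')\le6\ell$.
\end{proposition}

We prove two auxiliary lemmas, one over the reals and one modulo $m$, and then combine them. We will only use $\ell$ proportional to $k$, and make no attempt to optimize the estimates.

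\subsection{Real Matrices}

\begin{lemma}\label{lem:real}
Let $1\le\ell\le k$. Any two measurable sets $A,B\subseteq\R^{k\times d}$ with $\gamma(A),\gamma(B)\ge\exp(-\ell^3/(44k))$ contain matrices $X\in A$ and $X'\in B$ with $\rank(X-X')\le3\ell$.
\end{lemma}

\begin{proof}
We will show that for every smooth $\mu$, with $H=\KL(\mu\,\|\,\gamma)$, there is a coupling of $X\sim\mu$ and $W\sim\gamma$ such that
\begin{equation}\label{eq:coupling}
\E\rank(X-W)\le\ell+22kH/\ell^2.
\end{equation}
Let us first see why this suffices. The density $1_A/\gamma(A)$ is an $L^1(\gamma)$-limit of uniformly bounded densities of smooth measures, and their entropies tend to $\ln(1/\gamma(A))$. The corresponding couplings have a weakly convergent subsequence. Since rank is lower semicontinuous, \eqref{eq:coupling} also holds when $\mu$ is $\gamma$ conditioned on $A$, and likewise for $B$. Gluing these two couplings along $W$ gives random $X\in A$ and $X'\in B$ with $\E\rank(X-X')\le2(\ell+\ell/2)=3\ell$.

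\medskip\noindent\emph{The process.}
Let $v$ be the drift from Theorem~\ref{thm:Follmer}, and put $h=1/n$ and $\tau=\ell/(2k)$. Let $P$ be the orthogonal projection onto a uniformly random $\ell$-dimensional subspace $L\subseteq\R^k$. Let $W_0,\ldots,W_{n-1}\sim\gamma$ be independent of each other and of $P$. Start with $X_0=0$ and $K_{-1}=\{0\}$. For $0\le i<n$, put
\[
\mathcal F_i=\sigma(X_0,\ldots,X_i),\qquad \Sigma_i=\E[P\mid\mathcal F_i],\qquad v_i=v(ih,X_i).
\]
Consider the compression of $\Sigma_i$ to $K_{i-1}^\perp$. Let $K_i$ be the sum of $K_{i-1}$ and the eigenspaces of this compression with eigenvalues below $\tau$. Then the compression of $\Sigma_i$ to $K_i^\perp$ has all its eigenvalues at least $\tau$. Let $R_i$ be its inverse, extended by zero on $K_i$. Both $K_i$ and $R_i$ are $\mathcal F_i$-measurable. Define
\[
w_i=(P-\Sigma_i)R_iv_i,\qquad X_{i+1}=X_i+h(v_i+w_i)+\sqrt h\,W_i.
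\]

In the decomposition $v_i+w_i=PR_iv_i+(v_i-\Sigma_iR_iv_i)$, the columns of the first term lie in $L$. By the definition of $R_i$, those of the second lie in $K_i$. Hence, with $W=\sqrt h\sum_iW_i\sim\gamma$ and $K=K_{n-1}$,
\begin{equation}\label{eq:rankK}
\rank(X_n-W)\le\ell+\dim K.
\end{equation}
The matrices $w_i$ are bounded uniformly in $i$ and $n$, and $\E[w_i\mid\mathcal F_i]=0$. Since $R_i\Sigma_iR_i=R_i$,
\begin{equation}\label{eq:var}
\E[\|w_i\|^2\mid\mathcal F_i]\le\E[\|PR_iv_i\|^2\mid\mathcal F_i]=\tr(v_i^tR_iv_i)\le\|v_i\|^2/\tau.
\end{equation}

\medskip\noindent\emph{The law of the path.}
Let $\pi_i$ be the Gaussian measure with mean $X_i+hv_i$ and variance $h$ in each coordinate. This is the transition law of the Euler scheme. Given $\mathcal F_i$, the density of $X_{i+1}$ with respect to $\pi_i$, at the point $X_i+hv_i+\sqrt h\,z$, is
\[
\E\big[\exp\big(\sqrt h\langle w_i,z\rangle-h\|w_i\|^2/2\big)\mid\mathcal F_i\big].
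\]
Its second moment under $\pi_i$ is $\E[\exp(h\langle w_i,w_i'\rangle)\mid\mathcal F_i]$, where $w_i'$ is a conditionally independent copy of $w_i$. As $w_i$ is bounded and centered, this is $1+O(h^2)$. Thus each step has relative entropy $O(h^2)$ with respect to $\pi_i$. By the chain rule and Pinsker's inequality, the total variation distance between $(X_0,\ldots,X_n)$ and the Euler path tends to zero. So~\eqref{eq:Euler} holds with $X_i$ in place of $Y_i$.

\medskip\noindent\emph{The dimension of $K$.}
We estimate $J=I(P;X_0,\ldots,X_n)$ from both sides. Apply the chain rule, and use~\eqref{eq:info} with $\pi_i$ at step $i$. Together with~\eqref{eq:var} and~\eqref{eq:Euler}, this gives
\[
J\le\frac h2\sum_{i<n}\E\|w_i\|^2\le\frac{H+o(1)}\tau.
\]

For the other direction, realize $L$ as the column space of a standard Gaussian $k\times\ell$ matrix $Z$. By rotation invariance and a comparison of traces, $\E[ZZ^t\mid L]=kP$. For a fixed orthogonal projection $Q$ of rank $j$, Jensen's inequality therefore gives
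\[
\E\exp\big(-\tfrac k2\tr(QP)\big)\le\E\exp\big(-\tfrac12\|QZ\|^2\big)=2^{-j\ell/2}.
\]
Let $Q_i$ be the projection onto $K_i$. Applying~\eqref{eq:DV} to the conditional law of $P$ given the path, and averaging, we get
\[
J\ge\frac{\ell\ln2}2\,\E\dim K-\frac k2\,\E\tr(Q_{n-1}P).
\]
The projection $Q_i-Q_{i-1}$ is $\mathcal F_i$-measurable, so the choice of $K_i$ implies
\[
\E\tr(Q_{n-1}P)=\sum_{i<n}\E\tr((Q_i-Q_{i-1})\Sigma_i)\le\tau\,\E\dim K.
\]
Hence $J\ge(\frac{\ln2}2-\frac14)\ell\,\E\dim K\ge\frac\ell{11}\E\dim K$. Comparing the two bounds on $J$ gives $\E\dim K\le22kH/\ell^2+o(1)$. By~\eqref{eq:rankK}, any weak subsequential limit of $(X_n,W)$ satisfies~\eqref{eq:coupling}.
\end{proof}

\subsection{Congruence Conditions}

\begin{lemma}\label{lem:signed}
There is an absolute constant $C_0\ge1$ such that the following holds for all positive integers $k,d,\ell,m$. There is a finitely supported signed measure $\nu$ on the integer $k\times d$ matrices of rank at most $2\ell$, with $\sum_X\nu(X)=1$ and $\sum_X|\nu(X)|\le C_0$, such that
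\[
|\widehat\nu(\Xi)|\le2^{-\ell^2}\quad\text{for every nonzero }\Xi\in(\tfrac1m\Z/\Z)^{k\times d}.
\]
\end{lemma}

\begin{proof}
Let $p$ be a prime dividing $m$, and let $q$ be the largest power of $p$ dividing $m$. Take independent uniform $x\in(\Z/q\Z)^k$ and $y\in(\Z/q\Z)^d$. For a nonzero $\Xi\in(\frac1q\Z/\Z)^{k\times d}$,
\[
\E\,e(-x^t\Xi y)=\Pr[x^t\Xi=0]=p^{-r}
\]
for some integer $r\ge1$, because the solutions $x$ form a proper subgroup. Let $\sigma_p$ be the law of the sum of two independent copies of $xy^t$, so that $\widehat\sigma_p(\Xi)=p^{-2r}$. Define
\[
F_p(z)=\prod_{j=1}^\ell\frac{z-p^{-2j}}{1-p^{-2j}},\qquad\nu_p=F_p(\sigma_p),
\]
where powers of $\sigma_p$ are convolution powers. The measure $\nu_p$ has total mass $F_p(1)=1$, and it is supported on sums of $2\ell$ matrices of the form $xy^t$, some possibly zero. Its Fourier coefficient $F_p(p^{-2r})$ vanishes for $r\le\ell$. For $r>\ell$, it has absolute value at most
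\[
\prod_{j=1}^\ell\frac1{p^{2j}-1}\le\prod_{j=1}^\ell2^{-(2j-1)}=2^{-\ell^2}.
\]

By the Chinese remainder theorem, the product of the measures $\nu_p$ is a signed measure on $(\Z/m\Z)^{k\times d}$, again supported on sums of $2\ell$ matrices $xy^t$. Its Fourier coefficients are products of those of the $\nu_p$, so they obey the required bound. Its total variation is at most the convergent product
\[
C_0=\prod_{p\text{ prime}}\ \prod_{j\ge1}\frac{1+p^{-2j}}{1-p^{-2j}}.
\]
To obtain $\nu$, lift each point of the support to an integer matrix by lifting its vectors $x$ and $y$.
\end{proof}

\subsection{Integer Matrices}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Put $a=\alpha/2$ and $\omega=2^{-\ell^2}$. We may assume that $\alpha\le1$, which forces $\ell^2\ge44\ln2$. Since $a^2\ge e^{-\ell^2/22}$, it follows that $\omega<a^2/2$. Suppose that there are counterexamples $A_N,B_N$ for a sequence of values $N\to\infty$.

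\medskip\noindent\emph{Aligning the two sets.}
Pass to a subsequence along which the functions $1_{A_N}(\lfloor Nx\rfloor)$ and $1_{B_N}(\lfloor Nx\rfloor)$ converge weak-$*$ in $L^\infty(\R^{k\times d})$. Call the limits $f$ and $g$. They take values in $[0,1]$. The density $N^{kd}\gamma_N(\lfloor Nx\rfloor)$ converges in $L^1$ to that of $\gamma$, so $\int f\,d\gamma\ge2a$ and $\int g\,d\gamma\ge2a$. Hence both $\{f\ge a\}$ and $\{g\ge a\}$ have Gaussian measure at least $a$.

Apply Lemma~\ref{lem:real} to the sets of Lebesgue density points of these two sets. We obtain respective density points $x_0$ and $x_0+\Delta$ with $\rank(\Delta)\le3\ell$. For a sufficiently small cube $Q$ centered at $x_0$, of volume $|Q|$, the functions $\varphi=f\cdot1_Q$ and $\psi=g(\cdot+\Delta)\cdot1_Q$ satisfy
\begin{equation}\label{eq:overlap}
\int\varphi\psi\ge a^2|Q|/2>\omega|Q|.
\end{equation}
Choose integer matrices $\Delta_N$ of rank at most $3\ell$ with $\Delta_N/N\to\Delta$. To do so, take a rank factorization of $\Delta$, multiply both factors by $\sqrt N$, and round their entries. Let $\varphi_N$ and $\psi_N$ be the indicators of $A_N\cap NQ$ and $(B_N-\Delta_N)\cap NQ$. By weak-$*$ convergence, for every $\xi\in\R^{k\times d}$,
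\begin{equation}\label{eq:FT}
N^{-kd}\widehat\varphi_N(\xi/N)\to\widehat\varphi(\xi),\qquad N^{-kd}\widehat\psi_N(\xi/N)\to\widehat\psi(\xi),
\end{equation}
and the left-hand sides are uniformly bounded.

\medskip\noindent\emph{Suppressing the frequencies away from zero.}
Put $\beta=\omega/C_0$, fix an integer $R>2/\beta$, and take $\nu$ from Lemma~\ref{lem:signed} with $m=R!$. Fix $t>0$ and put $T=\lfloor tN\rfloor$. Let $\pi_N$ be the law of the outer product of independent uniform vectors $x\in[R]^k$ and $y\in[T]^d$. The signed measure $\kappa_N=\nu*\pi_N$ is supported on matrices of rank at most $2\ell+1$.

Represent frequencies by matrices with entries in $[-\frac12,\frac12)$. We claim that for every fixed $M>2/(\beta t)$,
\begin{equation}\label{eq:minor}
\sup_{\|\Xi\|_\infty>M/N}|\widehat\kappa_N(\Xi)|\le\omega+o(1).
\end{equation}
If $|\widehat\pi_N(\Xi)|\le\beta$, then $|\widehat\kappa_N(\Xi)|\le C_0\beta=\omega$. Otherwise, more than a $\beta/2>1/R$ fraction of the vectors $x\in[R]^k$ satisfy $|\E_y\,e(\langle x,\Xi y\rangle)|\ge\beta/2$. Denote the rows of $\Xi$ by $\Xi_i$. Summing a geometric series shows that for each such $x$, every entry of $\sum_ix_i\Xi_i$ is within $1/(\beta T)$ of an integer. For every $i\in[k]$, by the pigeonhole principle, two of these vectors $x$ differ only in coordinate $i$. So for some integer $1\le q_i<R$, every entry of $q_i\Xi_i$ is within $2/(\beta T)$ of an integer. Since $q_i$ divides $m$, the frequency $\Xi$ is within $2/(\beta T)$, in each entry, of some $\Xi'\in(\frac1m\Z/\Z)^{k\times d}$. For large $N$ we have $2/(\beta T)<M/N$, so $\Xi'\ne0$. The measure $\nu$ does not depend on $N$, and therefore $|\widehat\kappa_N(\Xi)|\le|\widehat\nu(\Xi)|\le\omega+O(1/N)$. This proves~\eqref{eq:minor}.

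\medskip\noindent\emph{Counting pairs.}
If $\varphi_N(X)\kappa_N(Z)\psi_N(X+Z)\ne0$, then $X\in A_N$ and $X+Z+\Delta_N\in B_N$. These two matrices differ by rank at most $5\ell+1\le6\ell$, contrary to our assumption. Hence
\[
0=N^{-kd}\sum_{X,Z}\varphi_N(X)\kappa_N(Z)\psi_N(X+Z)=N^{-kd}\int\widehat\varphi_N\,\widehat\kappa_N\,\overline{\widehat\psi_N}\,d\Xi.
\]
By~\eqref{eq:minor}, Cauchy--Schwarz, and Parseval, the region $\|\Xi\|_\infty>M/N$ contributes at most $\omega|Q|+o(1)$ in absolute value. In the remaining region, substitute $\Xi=\xi/N$. We have $\widehat\kappa_N(\xi/N)\to\Phi(t\xi)$, where $\Phi$ is the Fourier transform of the law of the outer product of uniform $x\in[R]^k$ and $y\in[0,1]^d$. By~\eqref{eq:FT} and bounded convergence,
\[
\Big|\int_{\|\xi\|_\infty\le M}\widehat\varphi(\xi)\overline{\widehat\psi(\xi)}\,\Phi(t\xi)\,d\xi\Big|\le\omega|Q|.
\]
The product of $\widehat\varphi$ and $\overline{\widehat\psi}$ is integrable, and $\Phi$ is continuous with $|\Phi|\le\Phi(0)=1$. Letting $M\to\infty$ and then $t\to0$ gives $\int\varphi\psi\le\omega|Q|$, which contradicts~\eqref{eq:overlap}.
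\end{proof}

\section{The Lower Bound}\label{sec:lower}

\subsection{Orthogonal Pairs}

We now show that every set of nearly full measure contains two matrices with orthogonal row spaces.

\begin{proposition}\label{prop:pairs}
For every $\zeta>0$ there is an integer $C\ge6$ such that the following holds for every $k\ge1$, for $d=Ck$, and for all sufficiently large $N$. Every set $S\subseteq\Z^{k\times d}$ with $\gamma_N(S)\ge1-\frac1{10}e^{-\zeta k^2}$ contains matrices $X,Y$ with $XY^t=0$.
\end{proposition}

The proof requires control over the kernel lattice of a random integer matrix. Such lattices have been studied in cryptography, where the number of columns is allowed to grow with the width (see, e.g.,~\cite{AR}). In our regime a first-moment estimate suffices. For an integer matrix $X$ with $k$ rows and at least $3k$ columns, let $X_1$ consist of its first $3k$ columns, and put
\[
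w(X)=\big|\Lambda_{X_1}\cap[-\sqrt N,\sqrt N]^{3k}\big|.
\]

\begin{lemma}\label{lem:kernel}
Fix $k\ge1$ and $n\ge3k$.
\begin{enumerate}
\item If $X\in\Z^{k\times n}$ has law $\gamma_N$, then $\E\,w(X)=O(1)$.
\item Every $X\in\Z^{k\times n}$ of rank $k$ satisfies
\[
\iota(X)\cdot\max\big(1,\lambda(\Lambda_X)/\sqrt N\big)=O\big(w(X)\cdot\vol(X)/N^k\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $T=\sqrt N$. Let $z\in\Z^{3k}$ be primitive, with $j=\|z\|_\infty\le T$, say $j=|z_1|$. Let $x\in\Z^{3k}$ have law $\gamma_N$. Each coordinate of $x$ takes any given value with probability $O(1/N)$, and lies in any given residue class modulo $j$ with probability $O(1/j)$. Since $z$ is primitive, the linear form $\sum_{i\ge2}z_ix_i$ maps onto $\Z/j\Z$. It thus vanishes modulo $j$ with probability $O(1/j)$. The equation $\langle x,z\rangle=0$ requires this event and then determines $x_1$. So $\Pr[X_1z=0]=O((Nj)^{-k})$.

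There are $O(j^{3k-1})$ choices of $z$ for each $j$, and each has at most $T/j$ positive multiples in the cube. Therefore
\[
\E\,w(X)\le1+O\Big(TN^{-k}\sum_{j\le T}j^{2k-2}\Big)=1+O(T^{2k}N^{-k})=O(1).
\]

For the second item, count the points of $\Lambda_X\cap[-T,T]^n$. There are $O(T^{n-3k})$ ways to fix the last $n-3k$ coordinates and the signs of the first $3k$. Two points with the same choices differ by a vector counted by $w(X)$, padded with zeros. So the count is $O(T^{n-3k}w(X))$. Comparing this with~\eqref{eq:Mink} for $r=n-k$, and using~\eqref{eq:det}, proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Choose $C\ge6$ so that $\sqrt C+5<e^{\zeta/2}\sqrt C$ and $\sqrt{C-1}-5>e^{-\zeta/2}\sqrt C$. Sample $X\in\Z^{k\times d}$ from $\gamma_N$. Then sample the $k$ rows of $Y$ independently from the discrete Gaussian on $\Lambda_X$. By construction, $XY^t=0$. We show that with positive probability both matrices lie in $S$.

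Call a random quantity \emph{tight} if it is bounded in probability as $N\to\infty$. Write $X=[X_1\mid X_2]$, where $X_1$ has $3k$ columns.

\medskip\noindent\emph{The kernel of $X$.}
The matrix $X/N$ converges in law to a standard Gaussian matrix. Thus $X$ and $X_2$ have rank $k$ with probability $1-o(1)$, and the quantities $\vol(X)/N^k$, $\vol(X_2)/N^k$, and their reciprocals are tight. By Lemma~\ref{lem:kernel}, $\iota(X_2)$ is tight, and with probability $1-o(1)$ both $\lambda(\Lambda_X)$ and $\lambda(\Lambda_{X_2})$ are at most $N^{2/3}$.

The second item of Lemma~\ref{lem:Poisson} now shows that $Y/N$ converges in law to a matrix whose rows are independent standard Gaussians in a common random subspace of dimension $d-k$. Its singular values therefore converge in law to those of a standard Gaussian $k\times(d-k)$ matrix. In particular, $Y$ has rank $k$ with probability $1-o(1)$, and $\vol(Y)/N^k$ is tight.

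\medskip\noindent\emph{The kernel of $Y$.}
Let $(y_1,y_2)$ be a row of $Y$, split in the same way as $X$. For $z\in\Z^{3k}$, the integer solutions of $X_2y_2=-X_1z$ form a coset of $\Lambda_{X_2}$, if there are any. By Lemma~\ref{lem:Poisson} and~\eqref{eq:det}, with probability $1-o(1)$ over $X$, every $z$ satisfies
\[
\Pr[y_1=z\mid X]\le\rho(z)\cdot\frac{\rho(\Lambda_{X_2})}{\rho(\Lambda_X)}\le D\cdot\gamma_N(z),\qquad\text{where }D=2\iota(X_2)\frac{\vol(X)}{\vol(X_2)}.
\]
For such $X$, the first item of Lemma~\ref{lem:kernel} gives $\E[w(Y)\mid X]=O(D^k)$. Since $D$ is tight, so is $w(Y)$. By the second item of that lemma, $\iota(Y)$ is tight, and $\lambda(\Lambda_Y)\le N^{2/3}$ with probability $1-o(1)$.

Next, fix a prime $p$. Lemma~\ref{lem:Poisson}, applied to the cosets of $p\Lambda_X$, shows that the rows of $Y$ are asymptotically uniform in $\Lambda_X/p\Lambda_X$. Since $\Lambda_X\cap p\Z^d=p\Lambda_X$, this quotient embeds in $\mathbb F_p^d$ as a subspace of dimension $d-k$. The prime $p$ divides $\iota(Y)$ exactly when the rows are dependent modulo $p$. So
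\[
\Pr[p\text{ divides }\iota(Y)]\le\sum_{i=0}^{k-1}p^{i-(d-k)}+o(1)\le p^{2k-d}+o(1)\le p^{-4}+o(1).
\]
As $\iota(Y)$ is tight, it follows that $\limsup_N\Pr[\iota(Y)\ne1]\le\sum_pp^{-4}<0.09$.

\medskip\noindent\emph{The law of $Y$.}
Let $\mathcal E$ be the event that all of the following hold:
\begin{itemize}
\item $X$ has rank $k$, and its singular values are at most $e^{\zeta/2}N\sqrt d$;
\item the singular values of $Y$ are at least $e^{-\zeta/2}N\sqrt d$;
\item $\iota(Y)=1$ and $\lambda(\Lambda_Y)\le N^{2/3}$.
\end{itemize}
By the preceding estimates, the bound on Gaussian singular values, and the choice of $C$, we have $\Pr[\mathcal E]\ge0.9$ for large $N$. On $\mathcal E$, Lemma~\ref{lem:Poisson} and~\eqref{eq:det} give
\[
\Big(\frac{\rho(\Lambda_Y)}{\rho(\Lambda_X)}\Big)^k\le(1+o(1))\Big(\frac{\vol(X)}{\vol(Y)}\Big)^k\le2e^{\zeta k^2}.
\]
A pair $(X_0,Y_0)$ with $X_0Y_0^t=0$ is sampled with probability
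\[
\gamma_N(X_0)\cdot\frac{\rho(Y_0)}{\rho(\Lambda_{X_0})^k}=\gamma_N(Y_0)\cdot\frac{\rho(X_0)}{\rho(\Lambda_{X_0})^k}.
\]
For fixed $Y_0$, the sum of $\rho(X_0)$ over all these $X_0$ is $\rho(\Lambda_{Y_0})^k$. Consequently,
\[
\Pr[\mathcal E\text{ and }Y=Y_0]\le2e^{\zeta k^2}\gamma_N(Y_0).
\]
Summing over $Y_0\notin S$ gives $\Pr[\mathcal E\text{ and }Y\notin S]\le0.2$. Also, $\Pr[X\notin S]\le0.1$. So both matrices lie in $S$ with probability at least $0.6$.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:subspaces}]
Put $c=\zeta=10^{-5}\eta^3$, take $C$ from Proposition~\ref{prop:pairs}, and let $d=Ck$ and $\ell=\lfloor\eta k/13\rfloor$. Since $44\cdot13^3<10^5$, for all sufficiently large $k$ we have
\[
\alpha=2\exp(-\ell^3/(44k))\le\tfrac1{10}e^{-\zeta k^2}.
\]
Fix $N$ large enough that Propositions~\ref{prop:dense} and~\ref{prop:pairs} apply and that the matrices of rank $k$ have $\gamma_N$-measure greater than $1/2$. Let $\mathcal M\subset\Z^{k\times d}$ be a finite set of such matrices with $\gamma_N(\mathcal M)\ge1/2$, and let $\mathcal U$ be the family of their row spaces.

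A coloring of $\mathcal U$ with at most $2^{ck^2}$ colors induces a coloring of $\mathcal M$. One of its classes $A$ satisfies $\gamma_N(A)\ge\frac12e^{-\zeta k^2}\ge\alpha$. Define
\[
S=\{Y\in\Z^{k\times d}\mid\rank(X-Y)\le6\ell\text{ for some }X\in A\}.
\]
By Proposition~\ref{prop:dense}, the complement of $S$ has measure less than $\alpha$. Proposition~\ref{prop:pairs} then provides $Y,Y'\in S$ with $Y(Y')^t=0$. Choose $X,X'\in A$ such that $X-Y$ and $X'-Y'$ have rank at most $6\ell$. The matrix
\[
X(X')^t=(X-Y)(X')^t+Y(X'-Y')^t
\]
has rank at most $12\ell<\eta k$. By~\eqref{eq:dim}, the row spaces of $X$ and $X'$ are the required pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} gives $\chi^*(d,\eps)\le201^{d(d+1)/2}$. For the lower bound, apply Theorem~\ref{thm:subspaces} with $\eta=1$ and $k=\lfloor d/C\rfloor$. The resulting family satisfies $\chi(G_{\mathcal U})>2^{ck^2}$, and Lemma~\ref{lem:adjoint} gives $\od(\ld G_{\mathcal U})\le d$. Hence $\chi^*(d,\eps)\ge\chi^*(d,0)\ge2^{\Omega(d^2)}$.
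\end{proof}

Two questions remain. First, our use of compactness gives no bound on the number of vertices, and we do not know whether $2^{O(d^2)}$ vertices suffice when $\eps=0$. Second, Theorem~\ref{thm:subspaces} treats subspaces of proportional dimension, while the Frankl--R\"odl theorem treats lines. A common extension would be that the graph of all $k$-dimensional subspaces of $\R^d$ has chromatic number $2^{\Theta(kd)}$ for every $k\le d/2$.

\end{document}
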